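\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\bbb}{\mathbb{B}}
\newcommand{\fbb}{\mathbb{F}}
\newcommand{\ibb}{\mathbb{I}}
\newcommand{\zcal}{\mathcal{Z}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\dist}{\mathrm{dist}}

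\title{One Example Is Worth One Gradient Step:\\ The Sample Complexity of Learning with Non-convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability analysis is used to justify training methods that visit each example many times. Its sharpest conclusions need every loss to be convex. One-pass stochastic gradient descent (SGD), by contrast, needs assumptions only on the population risk and on the variance of the gradients. We determine how much data reuse can add under these weaker assumptions. Our main result is a \emph{lifting theorem}, which turns zero-chain lower bounds on gradient queries into lower bounds on the number of training examples. The lifted bounds hold for all learners, including those that see each sampled loss in full and have unlimited computation. As a first consequence, for \emph{every} continuously differentiable objective and \emph{every} positive noise level, $n$ examples cannot take a learner beyond the $n$-th iterated gradient span of the objective in high dimension. This bound is exact as the noise tends to zero. As a second consequence, when only the population risk is convex and $G$-Lipschitz on a ball of radius $R$, the minimax excess risk with gradient variance $\sigma^2$ is $(1+o(1))R\sqrt{(G^2+\sigma^2)/n}$. Hence one-pass SGD is optimal down to the constant, and giving up convexity of the individual losses can raise the sample complexity exponentially. We also obtain tight bounds for H\"older smooth, strongly convex and non-convex population risks. Each is attained in one pass.
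\end{abstract}

\section{Introduction}
Stochastic gradient descent (SGD) comes with two theories of generalization. The first applies when each example is used once. Every stochastic gradient is then unbiased for the population risk, so a convergence bound is already a generalization bound~\citep{nemirovski1983,nemirovski2009,ghadimi2012}. This theory needs regularity of the population risk and a bound on the gradient variance. It asks nothing about the shape of an individual loss.

The second theory applies when examples are reused, and its main tool is algorithmic stability~\citep{bousquet2002,shalev2010,hardt2016}. It also gives bounds free of the dimension, but it began with strong assumptions on every loss. \citet{lei2020} set out to remove them. They dispensed with bounded gradients, allowed H\"older continuous gradients, and studied \emph{relaxed convexity}, where the objective is convex and the losses need not be.

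Behind this program lies a question about all learning methods. \emph{Once the assumptions on individual losses are gone, can the reuse of data improve on a single pass?} There is good reason to expect that it can. The bound for one-pass accelerated SGD on a smooth convex risk is
\begin{equation}\label{intro}
O\Big(\frac{LR^2}{n^2}+\frac{\sigma R}{\sqrt n}\Big).
\end{equation}
The second term is statistical. The first looks like the price of stopping after $n$ iterations, and for convex losses further computation on the same sample does make it negligible. The classical lower bounds do not decide the matter. They count gradient queries, while a learner holding $n$ examples may evaluate each loss at every point.

We show that without convexity of the losses the first term in \eqref{intro} is statistical too, and that this is a general phenomenon. Our contributions are the following.

\medskip
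\noindent$\bullet$~We prove a lifting theorem (Theorem~\ref{thm:lift}). Take any stochastic problem in which a gradient advances by at most one step along a nested sequence of subspaces. We embed it in a larger space and add an arbitrarily small amount of gradient noise, leaving the objective unchanged. In the resulting learning problem an entire training example advances \emph{any} learner by at most one step. The conversion from steps to examples loses no constant or logarithmic factor.

\noindent$\bullet$~We identify the minimax excess risk of every continuously differentiable objective in the limit of small noise (Theorem~\ref{thm:exact}). It is the optimization error on the $n$-th iterated gradient span, which for a quadratic is the Krylov subspace.

\noindent$\bullet$~We find the minimax rates under relaxed convexity, relaxed strong convexity and no convexity (Theorems~\ref{thm:lip}, \ref{thm:holder}, \ref{thm:strong} and~\ref{thm:nonconvex}). One-pass methods attain all of them. With small noise, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ examples if the losses are convex, and $\Omega(1/\epsilon^2)$ examples if only their mean is convex.

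\medskip
Section~\ref{sec:work} reviews earlier work and Section~\ref{sec:form} sets up the model. Section~\ref{sec:lift} contains the general results, which Sections~\ref{sec:convex}--\ref{sec:nonconvex} apply. Section~\ref{sec:conc} lists open questions. All proofs are in the appendices.

\section{Related Work\label{sec:work}}
Four lines of research bear on our results.

\smallskip
\textbf{Stability and Data Reuse}. Stability bounds for SGD were obtained for smooth losses in \citep{hardt2016}, for non-smooth convex losses in \citep{lei2020,bassily2020}, and for weakly convex losses in \citep{lei2023}. It is now known that gradient descent~\citep{amir2021}, multi-pass SGD~\citep{vansover2025} and all empirical risk minimizers~\citep{burla2026} can overfit on convex problems. These lower bounds concern particular algorithms. In the other direction, reuse helps on structured problems such as least squares~\citep{pillaud2018} and single-index models~\citep{kovacevic2026}.

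\smallskip
\textbf{Oracle Complexity}. Most dimension-free query lower bounds hide a function whose coordinates have to be discovered one at a time~\citep{nemirovski1983,nesterov2004,guzman2015,woodworth2016}. Such functions were named zero-chains by \citet{carmon2020}, and \citet{arjevani2023} introduced a probabilistic version. Our applications use the hard functions of these works. There the function is hidden by a random rotation, which gives no protection against a learner who can read a whole loss. The lower bounds that do apply to such learners typically come from estimating a mean~\citep{agarwal2012}, and they vanish with the noise.

\smallskip
\textbf{Sample Complexity versus Oracle Complexity}. The closest work is that of \citet{foster2019}, who separated a local oracle, returning a gradient, from a global oracle, returning the sampled loss. For finding stationary points with convex losses, they showed that the dependence on smoothness is polynomial in the first model and logarithmic in the second. For the classes studied here, we show that the two models have the same complexity when the losses may be non-convex.

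\smallskip
\textbf{Adaptive Data Analysis}. The idea that using a sample leaves traces which later render it useless comes from \citep{hardt2014,steinke2015}; see also \citep{nissim2023}. In that setting an adversary picks queries after seeing earlier answers. Our learner receives the answers to all possible queries at once, and the objective is prescribed. We also borrow the idea of a secure sketch~\citep{dodis2008}, which reveals a secret only to someone who has related information, and an amplification argument of \citet{bollobas1987}.

\section{Problem Formulation\label{sec:form}}
Write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, $\partial$ for the gradient in the first argument, and $[m]=\{1,\ldots,m\}$. Except in Section~\ref{sec:nonconvex}, the parameter space is $\Omega=\{\bw\in\rbb^d:\|\bw\|\le R\}$. A \emph{problem} is a pair $(f,\rho)$, where $\rho$ is a distribution on a set $\zcal$ and $f(\cdot\,;z)$ is continuously differentiable for each $z\in\zcal$. Its population risk is $F(\bw)=\ebb_z[f(\bw;z)]$.

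\begin{assumption}\label{ass:var}
For every $\bw\in\Omega$, we have $\ebb_z[\partial f(\bw;z)]=\partial F(\bw)$ and $\ebb_z\|\partial f(\bw;z)-\partial F(\bw)\|^2\le\sigma^2$.
\end{assumption}

A \emph{learner} is any measurable, possibly randomized map $A$ from samples $S=(z_1,\ldots,z_n)\sim\rho^n$ to $\Omega$. It may depend on $f$. Multi-pass SGD, regularized empirical risk minimization, ensembles and Bayes rules are all learners.

\begin{definition}[Minimax Excess Risk]\label{def:minimax}
For a class $\pcal$ of problems, let
\[
\ecal_n(\pcal)=\sup_{d,\zcal,f}\ \inf_A\ \sup_{\rho:(f,\rho)\in\pcal}\Big(\ebb_{S,A}[F(A(S))]-\min_\Omega F\Big).
\]
The sample complexity at accuracy $\epsilon$ is the least $n$ with $\ecal_n(\pcal)\le\epsilon$.
\end{definition}
No dimension-free excess risk bound over $\pcal$, whether proved by stability or otherwise, can be smaller than $\ecal_n(\pcal)$. The symbols $\asymp$ and $O(\cdot)$ hide absolute constants. We call $V\in\rbb^{d\times m}$ an \emph{embedding} if $V^\top V=I$. With $\bbb=\{\bx\in\rbb^m:\|\bx\|\le R\}$, every embedding satisfies $V^\top\Omega=\bbb$.

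\section{From Gradient Steps to Training Examples\label{sec:lift}}
\subsection{The lifting theorem}
We start from a coordinate-free version of the zero-chains in \citep{carmon2020,arjevani2023}.

\begin{definition}[Chain]\label{def:chain}
A chain consists of a distribution $\nu$ on a finite set $\Xi$, continuously differentiable functions $\phi(\cdot\,;\xi):\rbb^m\to\rbb$, subspaces $\{0\}=E_0\subseteq E_1\subseteq\cdots\subseteq\rbb^m$, and a map $s:\Xi\to\{0,1\}$, such that
\begin{equation}\label{chain}
\partial\phi(\bx;\xi)\in E_{k+s(\xi)}\qquad\text{for all }k\ge0,\ \bx\in E_k\cap\bbb,\ \xi\in\Xi.
\end{equation}
\end{definition}
One pass of SGD from the origin over $\xi_1,\ldots,\xi_n$ stays in $E_N$, where $N=\sum_ts(\xi_t)$. Further passes can go beyond $E_N$. The next theorem, proved in Appendix~\ref{app:lift}, says that after an arbitrarily small perturbation no method can.

\begin{theorem}[Lifting]\label{thm:lift}
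Fix a chain, an integer $n\ge1$ and $\beta>0$. Let $G>0$ bound $\|\partial\phi(\bx;\xi)\|$ for $\|\bx\|\le3R$. There exist a dimension $d$, a finite set $\zcal$, a map $z\mapsto\xi(z)\in\Xi$, a continuously differentiable loss $f$, and a finite family of embeddings $V_a$ and distributions $\rho_a$, with the following properties.
\begin{enumerate}[(a)]
\item For every $a$, if $z\sim\rho_a$ then $\xi(z)\sim\nu$ and
\[
\ebb\big[f(\bw;z)\mid\xi(z)\big]=\phi(V_a^\top\bw;\xi(z))\qquad\text{for all }\bw\in\rbb^d.
\]
\item For every $\bw\in\Omega$, we have $\|\partial f(\bw;z)\|\le3G$ for all $z$, and for every $a$,
\[
\ebb_{z\sim\rho_a}\big\|\partial f(\bw;z)-V_a\,\partial\phi(V_a^\top\bw;\xi(z))\big\|^2\le\beta^2.
\]
\item Let $a$ be uniformly distributed, $S\sim\rho_a^n$ and $N=\sum_{t=1}^ns(\xi(z_t))$. Every learner satisfies
\[
\ebb_{a,S,A}\big[\dist^2\big(V_a^\top A(S),E_N\big)\big]\le\beta^2.
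\]
\end{enumerate}
\end{theorem}

By Part (a), the population risk is exactly $F_0(V_a^\top\bw)$, where $F_0=\ebb_\xi[\phi(\cdot\,;\xi)]$. It inherits the convexity, the Lipschitz constant and the smoothness of $F_0$. The added noise is centered given $\xi$, so Part (b) yields Assumption~\ref{ass:var} with
\begin{equation}\label{total-var}
\sigma^2=\beta^2+\sup_{\bx\in\bbb}\ebb_\xi\|\partial\phi(\bx;\xi)-\partial F_0(\bx)\|^2.
\end{equation}

\begin{remark}
The construction has to meet two opposing demands. At each fixed point that is correlated with the $k$-th hidden direction, a random loss must reveal the next direction almost exactly. Yet a learner must be unable to iterate this with the losses in hand.

We spread each hidden direction over many blocks of coordinates, with a secret label selecting one coordinate per block. Each example has a random key. Given the labels on any fixed set of blocks of non-negligible weight, the example can compute the next direction's labels on nearly all blocks. The few blocks it misses include those that its own key needs as input. Moreover, these blocks remain missing when the result is passed through other examples. Thus each example can occur only once in any derivation. A symmetry of the posterior then shows that underivable labels cannot be guessed.
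\end{remark}

\begin{remark}
Heavy tails play no role. The added noise $\zeta$ has $\|\zeta\|\le4G$, so convexity gives $\ebb\exp(\|\zeta\|^2/\sigma^2)\le1+\beta^2e^{16G^2/\sigma^2}/(16G^2)$ for any $\sigma>0$. This is at most $2$ for small $\beta$. Two other features matter for the scope of the theorem. The dimension is very large, a fourfold exponential in $n$. Also, the individual losses have bounded gradients, but we do not control their smoothness constants.
\end{remark}

\subsection{An exact characterization for every objective}
Definition~\ref{def:chain} places no restriction on the objective. For any continuously differentiable $F_0:\rbb^m\to\rbb$, define the \emph{iterated gradient spans}
\[
K_0=\{0\},\qquad K_{k+1}=K_k+\mathrm{span}\{\partial F_0(\bx):\bx\in K_k\cap\bbb\}.
\]
They make $F_0$ a chain with $s\equiv1$. Let $\pcal(F_0,\sigma)$ be the class of problems that satisfy Assumption~\ref{ass:var} and have $F(\bw)=F_0(V^\top\bw)$ for some embedding $V$. In this class the shape of the risk is known and its orientation has to be learned. The following result is proved in Appendix~\ref{app:exact}.

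\begin{theorem}[Exact minimax risk]\label{thm:exact}
For every continuously differentiable $F_0$ and every $n\ge1$,
\[
\inf_{\sigma>0}\ecal_n\big(\pcal(F_0,\sigma)\big)=\lim_{\sigma\downarrow0}\ecal_n\big(\pcal(F_0,\sigma)\big)=\min_{K_n\cap\bbb}F_0-\min_{\bbb}F_0.
\]
The limit is attained by a one-pass learner, which evaluates the gradient of each loss at finitely many points chosen before seeing that loss.
\end{theorem}

\begin{remark}
At $\sigma=0$, one example determines $F$ up to a constant and the minimax risk is zero. The minimax risk therefore jumps at $\sigma=0$ whenever $K_n$ contains no minimizer. For $F_0(\bx)=\frac12\bx^\top H\bx-\mathbf b^\top\bx$ with $H$ positive definite, we have $K_n=\mathrm{span}\{\mathbf b,H\mathbf b,\ldots,H^{n-1}\mathbf b\}$. For large $R$, the jump is then the error of $n$ conjugate gradient iterations.
\end{remark}

\section{Generalization with Relaxed Convexity\label{sec:convex}}
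We now assume that the population risk is convex. This is the situation of the AUC example in \citet{lei2020}. Their theorems assume that the empirical risk is convex for every sample. If repeated examples are allowed, that condition forces each loss to be convex, so we work with the population condition. The proofs for this section are in Appendix~\ref{app:convex}.

\begin{theorem}[Lipschitz case]\label{thm:lip}
Let $G,\sigma>0$. Let $\pcal$ consist of the problems satisfying Assumption~\ref{ass:var} in which $F$ is convex and $G$-Lipschitz on $\Omega$. Then, for every $n\ge1$,
\[
\frac{GR}{\sqrt{n+1}}\le\ecal_n(\pcal)\le\frac{R\sqrt{G^2+\sigma^2}}{\sqrt{n+1}},
\]
and $\sqrt n\,\ecal_n(\pcal)\to R\sqrt{G^2+\sigma^2}$ as $n\to\infty$. One-pass projected SGD with averaging attains the upper bound.
\end{theorem}

Thus the textbook bound for one-pass SGD cannot be improved by any learner, even in its leading constant. Next we consider the full H\"older scale.

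\begin{theorem}[H\"older smooth case]\label{thm:holder}
Let $L,\sigma>0$ and $\alpha\in[0,1]$. Let $\pcal$ consist of the problems satisfying Assumption~\ref{ass:var} in which $F$ is convex and $\|\partial F(\bw)-\partial F(\bw')\|\le L\|\bw-\bw'\|^\alpha$ on $\Omega$. Then
\[
\ecal_n(\pcal)\asymp\frac{LR^{1+\alpha}}{n^{(1+3\alpha)/2}}+\frac{\sigma R}{\sqrt n}.
\]
One-pass accelerated SGD attains the upper bound.
\end{theorem}

With convex losses, the first term can be made exponentially small. This follows from the stability of regularized minimizers and the known technique of iterated regularization~\citep{foster2019,feldman2020}. We record it for comparison.

\begin{proposition}\label{prop:convex}
Let Assumption~\ref{ass:var} hold with $\sigma>0$, let $F$ be $G$-Lipschitz, and let every $f(\cdot\,;z)$ be convex. For $n\ge2$, there is a learner with expected excess risk at most $6\sigma R/\sqrt n+2^{-\lfloor n/2\rfloor}GR$.
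\end{proposition}

\begin{remark}
Take $0<\sigma\le\epsilon/R$ and $\epsilon\le GR/2$. For convex losses, $O(\log(GR/\epsilon))$ examples suffice. If only $F$ is convex, Theorem~\ref{thm:lip} shows that at least $G^2R^2/\epsilon^2-1$ are needed. Convexity of the individual losses is therefore a statistical resource, and no refinement of stability analysis can replace it by convexity of the risk.
\end{remark}

\section{Generalization with Relaxed Strong Convexity\label{sec:strong}}
For strongly convex risks, the accelerated dependence on the condition number becomes a requirement on the sample size. The proof is in Appendix~\ref{app:strong}.

\begin{theorem}\label{thm:strong}
Let $\lambda,\sigma>0$ and $\kappa=L/\lambda\ge2$. Let $\pcal$ consist of the problems satisfying Assumption~\ref{ass:var} in which $F$ is $\lambda$-strongly convex, has an $L$-Lipschitz gradient, and has a stationary point in $\Omega$. Then
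\[
\ecal_n(\pcal)\ge\frac{\lambda R^2}{2}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2n}.
\]
There is an absolute constant $c>0$ such that, for $\epsilon\le c\lambda R^2/\kappa$, the sample complexity is of order
\[
\sqrt\kappa\,\log\frac{\lambda R^2}{\epsilon}+\frac{\sigma^2}{\lambda\epsilon}.
\]
A one-pass method attains this order.
\end{theorem}

\section{Generalization without Convexity\label{sec:nonconvex}}
In this section $\Omega=\rbb^d$, and the criterion in Definition~\ref{def:minimax} is replaced by $\ebb\|\partial F(A(S))\|$. Theorem~\ref{thm:lift} extends the bounded-variance query lower bound of \citet{arjevani2023} to all learners. The proof is in Appendix~\ref{app:nonconvex}.

\begin{theorem}\label{thm:nonconvex}
Let $L,\Delta,\sigma>0$. Consider the problems satisfying Assumption~\ref{ass:var} in which $\partial F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$. There is an absolute constant $c>0$ such that, for $\epsilon\le c\sqrt{L\Delta}$, the sample complexity of achieving $\ebb\|\partial F(A(S))\|\le\epsilon$ is of order
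\[
\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}.
\]
One-pass SGD attains this order.
\end{theorem}

\section{Conclusions\label{sec:conc}}
We have shown that zero-chain lower bounds for optimization are also lower bounds for learning. For the standard classes defined by the population risk and the gradient variance, a single pass is minimax optimal in high dimension. A dimension-free advantage of data reuse must therefore rest on further structure, such as convexity of each loss.

We leave two questions open. The first is the smallest dimension in which the lifting theorem holds. The second is whether it holds, perhaps with a logarithmic loss, when each individual loss must be as smooth as the population risk.

\appendix
\numberwithin{theorem}{section}

\section{Known Bounds for One-pass Methods}
Each method below uses one fresh example per iteration.

\begin{lemma}\label{lem:upper}
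Let Assumption~\ref{ass:var} hold.
\begin{enumerate}[(a)]
\item \emph{(\citep{nemirovski2009})} Let $F$ be convex and $G$-Lipschitz. Run $n$ steps of projected SGD from $0$ with step size $R/\sqrt{(G^2+\sigma^2)(n+1)}$. The average of the $n+1$ iterates has expected excess risk at most $R\sqrt{(G^2+\sigma^2)/(n+1)}$.
\item \emph{(\citep{ghadimi2012})} Suppose that on $\Omega$
\[
0\le F(\bw')-F(\bw)-\langle\partial F(\bw),\bw'-\bw\rangle\le L'\|\bw'-\bw\|^2+M\|\bw'-\bw\|.
\]
Then $n$ steps of accelerated SGD give expected excess risk $O(L'R^2/n^2+(M+\sigma)R/\sqrt n)$.
\item \emph{(\citep{ghadimi2013a})} Let $F$ be $\lambda$-strongly convex with an $L$-Lipschitz gradient, and let $F(0)-\min_\Omega F\le\Delta$. For $\epsilon\le\Delta/2$, multistage accelerated SGD reaches expected excess risk $\epsilon$ in $O(\sqrt{L/\lambda}\log(\Delta/\epsilon)+\sigma^2/(\lambda\epsilon))$ steps.
\item \emph{(\citep{ghadimi2013b})} In the setting of Theorem~\ref{thm:nonconvex}, a random iterate $\bw$ of $n$ steps of suitably tuned SGD satisfies $\ebb\|\partial F(\bw)\|^2=O(L\Delta/n+\sigma\sqrt{L\Delta/n})$.
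\end{enumerate}
\end{lemma}

\section{Proof of the Lifting Theorem\label{app:lift}}
By rescaling we may take $R=1$. Replacing $E_k$ by $\rbb^m$ for $k>n$ preserves \eqref{chain} and does not affect $E_N$. Choose an orthonormal basis $\be_1,\ldots,\be_m$ and \emph{levels} $\ell(i)\in[n+1]$ such that
\[
E_k=\mathrm{span}\{\be_i:\ell(i)\le k\}.
\]

\subsection{A relation that spreads but never repeats a key}
Let $U$ be a positive integer. We call $u\in[U]$ a \emph{key} and $h\in\hcal=\{0,\ldots,n\}^U$ a \emph{profile}. Write $h\xrightarrow{u}h'$ if
\begin{equation}\label{relation}
h(u)=n,\qquad h'(u)=0,\qquad h'(u')\le h(u')+1\ \text{ for all }u'\in[U].
\end{equation}
Using a key resets its entry to zero, and the entry needs $n$ further steps to return to $n$. For $D\subseteq\hcal$, put
\[
\Gamma_u(D)=\{h':h\xrightarrow{u}h'\text{ for some }h\in D\}.
\]

\begin{lemma}\label{lem:spread}
For all $p,\epsilon\in(0,1)$ there are $U$ and a probability measure $\mu$ on $\hcal$ such that $\mu\{h:h(u)=0\}\ge1-\epsilon$ for all $u$, and
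\[
\frac1U\sum_{u=1}^U\mu(\Gamma_u(D))\ge1-\epsilon\qquad\text{whenever }\mu(D)\ge p.
\]
\end{lemma}
\begin{proof}
Choose an integer $M\ge2$ with $(1-1/M)(p/2)^{1/M}\ge1-\epsilon/2$. Under $\mu$, let the entries be independent with $\Pr\{h(u)\ge k\}=M^{-k}$ for $k=0,\ldots,n$. The first claim follows.

Let $p_u=\mu(D\mid h(u)=n)$ and $q=M^{-n}$. The functions $(\ibb_{[h(u)=n]}-q)/\sqrt{q(1-q)}$, $u\in[U]$, are orthonormal in $L^2(\mu)$. Bessel's inequality for the indicator of $D$ gives
\[
\sum_u(p_u-\mu(D))^2\le1/q.
\]
So at most $4/(qp^2)$ keys have $p_u<p/2$. For $U\ge8/(qp^2\epsilon)$, they are at most an $\epsilon/2$ fraction of all keys.

Fix a key with $p_u\ge p/2$, and consider profiles with the entry $u$ deleted. Let $D_u$ be the set of those that belong to $D$ when completed by $h(u)=n$. It has measure $p_u$. Let $D_u'$ be the set of $h'$ with $h'\le h+1$ entrywise for some $h\in D_u$, and denote its measure by $p_u'$. Then $\mu(\Gamma_u(D))=(1-1/M)p_u'$.

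Draw independent profiles $h_1',\ldots,h_M'$. For each entry $u'$ and each $k\in[n]$,
\[
\Pr\Big\{\max_{l\in[M]}h_l'(u')-1\ge k\Big\}\le M\cdot M^{-(k+1)}=M^{-k}.
\]
By stochastic domination, applied independently to each entry, we can couple these profiles with a profile $h$ of the same law so that $h_l'\le h+1$ for all $l$. If $h\in D_u$, then all the $h_l'$ lie in $D_u'$. Hence $p_u\le(p_u')^M$, and $\mu(\Gamma_u(D))\ge1-\epsilon/2$. Averaging over $u$ gives the second claim.
\end{proof}

\subsection{Embeddings and records}
\textbf{Parameters}. Let $\delta\in(0,1)$, to be fixed in Section~\ref{app:finish}. Let $\omega$ be a common nondecreasing modulus of continuity of the maps $\partial\phi(\cdot\,;\xi)$ on the ball of radius $3$. We make the following choices in order.
\begin{enumerate}[(i)]
\item Take $\tau\in(0,1)$ with $\omega(\tau\sqrt m)\le\delta G$.
\item Take $U$ and $\mu$ from Lemma~\ref{lem:spread} with $p=\tau^2/4$ and $\epsilon=\delta^2$. Put $\ncal=[m]\times\hcal$ and $\theta=\tau/(2\sqrt{|\hcal|})$.
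\item Take $\eta\in(0,\theta/2]$ with $192\,\eta\sqrt{|\ncal|}/\theta^3\le\delta/2$ and $\omega(3\eta\sqrt{|\ncal|})\le\delta G$.
\item Take an integer $r$ with $2^{-r}\le\delta^2\eta^2$.
\end{enumerate}
One more integer $J$ will be chosen last.

\medskip
\textbf{Embeddings}. Elements $v=(i,h)$ of $\ncal$ are called \emph{nodes}, and the level of $v$ is $\ell(i)$. A \emph{label} is a vector in $\fbb_2^J$. The index $a=(a_v)_{v\in\ncal}$ ranges over all assignments of labels to nodes. The coordinates of $\rbb^d$ are the pairs $(v,b)\in\ncal\times\fbb_2^J$, and those with a common $v$ form the \emph{block} of $v$. Define
\[
V_a\be_i=\sum_{h\in\hcal}\sqrt{\mu(h)}\;\be_{(i,h),\,a_{(i,h)}}.
\]
These are unit vectors with disjoint supports, so $V_a$ is an embedding.

\medskip
\textbf{Links}. Add a root $o\notin\ncal$ with the fixed label $a_o=0$. A pair $(\xi,u)$ determines the following directed links:
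\begin{align*}
(i,h)&\to(i',h')&&\text{if }\ell(i')\le\ell(i)+s(\xi)\text{ and }h\xrightarrow{u}h',\\
o&\to(i',h')&&\text{if }\ell(i')\le s(\xi)\text{ and }h'(u)=0.
\end{align*}

\textbf{Records}. An \emph{ordinary record} $z$ is generated from $a$ as follows. Draw $\xi\sim\nu$, a uniform key $u$, a uniform matrix $Y\in\fbb_2^{r\times J}$, and uniform subsets $Q_1,\ldots,Q_J$ of $\ncal$. These draws are mutually independent and do not depend on $a$. We call them the \emph{header} of $z$. The record consists of the header together with
\begin{enumerate}[(R1)]
\item the hash $Ya_v$, for every node $v$;
\item the bit $a_v(j)$, for every $j\in[J]$ and $v\in Q_j$;
\item the sum $a_{v'}(j)+a_v(j)$ in $\fbb_2$, for every $j\in[J]$ and every link $v'\to v$ with $v\notin Q_j$.
\end{enumerate}
Two objects can be computed from the record alone. The first is the candidate set $P_v=\{b:Yb=Ya_v\}$ of each node. It contains $a_v$, and it contains any fixed $b\ne a_v$ with probability $2^{-r}$. The second is a decoder $\mathrm{Dec}_{v',v}:\fbb_2^J\to\fbb_2^J$ for each link $v'\to v$, given by
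\[
\mathrm{Dec}_{v',v}(b)(j)=\begin{cases}a_v(j),&v\in Q_j,\\ b(j)+a_{v'}(j)+a_v(j),&v\notin Q_j.\end{cases}
\]
It satisfies $\mathrm{Dec}_{v',v}(a_{v'})=a_v$.

\subsection{What a sample reveals}
\begin{lemma}\label{lem:secret}
Let $a$ be uniform, and let $S$ consist of $n$ ordinary records generated independently from $a$. Then
\[
\sup_A\ebb\big[\dist^2(V_a^\top A(S),E_N)\big]\to0\qquad\text{as }J\to\infty.
\]
\end{lemma}
\begin{proof}
Let $K\subseteq\ncal$ be the set of nodes reachable from $o$ through the links of the $n$ records. It depends only on the pairs $(\xi_t,u_t)$.

\emph{Reachable nodes have level at most $N$.} Consider a path $o\to(i_1,h_1)\to(i_2,h_2)\to\cdots$ whose $l$-th link belongs to record $t_l$. Suppose that links $l<l'\le n+1$ have the same key $u$. Then $h_l(u)=0$, and \eqref{relation} gives $h_{l'-1}(u)\le l'-1-l<n$. But link $l'$ requires $h_{l'-1}(u)=n$, a contradiction. Since the sample has at most $n$ keys, the path has at most $n$ links, and they belong to distinct records. Link $l$ raises the level by at most $s(\xi_{t_l})$, which proves the claim.

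\emph{The other labels are hidden.} Call a position $j\in[J]$ \emph{closed} if $Q_j=K$ in all $n$ records. Let $\Lambda\subseteq\fbb_2^J$ be the subspace of vectors that are supported on closed positions and lie in the kernels of all $n$ matrices $Y$. It depends only on the headers. For $b\in\Lambda$, let $a^b$ be obtained from $a$ by adding $b$ to the label of every node outside $K$.

With the headers fixed, $a^b$ and $a$ generate the same records. Indeed, (R1) is unchanged because $Yb=0$. At a position that is not closed, no bit changes. At a closed position, (R2) involves only nodes in $K$. Also at a closed position, (R3) involves only links $v'\to v$ with $v\notin K$. For such a link, $v'$ is neither the root nor in $K$, so both summands change by $b(j)$.

The posterior of $a$ is uniform on the assignments consistent with $S$, so it is invariant under each map $a\mapsto a^b$. Therefore, for $v\notin K$, every value of $a_v$ has posterior probability at most $1/|\Lambda|$. Write $\bw=A(S)$, which is independent of $a$ given $S$. The first claim and the Cauchy--Schwarz inequality give
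\[
\dist^2(V_a^\top\bw,E_N)=\sum_{i:\ell(i)>N}\langle V_a\be_i,\bw\rangle^2\le\sum_{v\notin K}w_{v,a_v}^2.
\]
Given $S$ and $\bw$, the expectation of the right-hand side is at most $\|\bw\|^2/|\Lambda|\le1/|\Lambda|$.

Finally, the number $X$ of closed positions is binomial with $J$ trials and success probability $2^{-n|\ncal|}$, and $\dim\Lambda\ge X-nr$. Neither $|\ncal|$ nor $r$ depends on $J$. Hence $\ebb[1/|\Lambda|]\to0$.
\end{proof}

\subsection{A loss computed from one record}
We use an ordinary record to build an approximation $\hat\bx(\bw)$ of $V_a^\top\bw$. Large coordinates of $\bw$ are handled by the candidate sets and small ones by the decoders.

\medskip
\textbf{Large coordinates}. Define $c:\rbb\to\rbb$ by $c(0)=0$ and $c'(t)=\min\{1,(t/\eta-1)_+\}$. It vanishes for $t\le\eta$ and satisfies $t-3\eta/2\le c(t)\le t_+$. Put
\[
\psi(t)=c(c(t))-c(c(-t)),\qquad\bar\psi(t)=t-\psi(t).
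\]
Then $\psi',\bar\psi'\in[0,1]$ and $|\bar\psi|\le3\eta$. For each node, define
\[
\Psi_v(\bw)=c\Big(\big\|(c(w_{v,b}))_{b\in P_v}\big\|\Big)-c\Big(\big\|(c(-w_{v,b}))_{b\in P_v}\big\|\Big).
\]
This function is continuously differentiable because $c$ vanishes near zero. Its two terms are $1$-Lipschitz and their gradients have disjoint supports, so $\|\partial\Psi_v\|\le\sqrt2$.

\medskip
\textbf{Small coordinates}. Let $\chi:\rbb\to[0,1]$ be continuously differentiable, with $\chi(t)=0$ for $|t|\le\theta/2$, $\chi(t)=1$ for $|t|\ge\theta$, and $|\chi'|\le4/\theta$. The \emph{vote} for label $b$ at node $v$ is
\[
y_{v,b}(\bw)=\ibb_{[o\to v,\ \mathrm{Dec}_{o,v}(0)=b]}+\sum_{v'\in\ncal:\,v'\to v}\ \ \sum_{b'\in P_{v'}:\,\mathrm{Dec}_{v',v}(b')=b}\chi(w_{v',b'}).
\]
Let $Z(t)=(1+t^2)/2$ for $t\le1$ and $Z(t)=t$ for $t\ge1$. Normalize the votes by
\[
\pi_{v,b}=y_{v,b}\Big/Z\Big(\sum_{b'}y_{v,b'}\Big).
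\]
Then $\pi_{v,b}\ge0$ and $\sum_b\pi_{v,b}\le1$, with equality when the total vote is at least $1$.

A point $\bw\in\Omega$ has at most $4/\theta^2$ coordinates exceeding $\theta/2$ in absolute value. Each coordinate votes for at most one label at $v$. Thus $\sum_b\|\partial y_{v,b}\|\le16/\theta^3$. For $t\ge0$ we have $Z(t)\ge\max\{t,1/2\}$ and $0\le Z'(t)\le1$, so the quotient rule gives
\begin{equation}\label{vote-grad}
\sum_b\|\partial\pi_{v,b}(\bw)\|\le64/\theta^3,\qquad\bw\in\Omega.
\end{equation}

\textbf{The loss}. Define
\begin{gather*}
\Phi_v(\bw)=\Psi_v(\bw)+\sum_b\pi_{v,b}(\bw)\bar\psi(w_{v,b}),\\
\hat x_i(\bw)=\sum_{h\in\hcal}\sqrt{\mu(h)}\,\Phi_{(i,h)}(\bw),\qquad\tilde f(\bw;z)=\phi(\hat\bx(\bw);\xi).
\end{gather*}
The function $\tilde f(\cdot\,;z)$ is continuously differentiable on $\rbb^d$ and is determined by $z$.

\begin{lemma}\label{lem:accurate}
For every $J$, $a$ and $\bw\in\Omega$, we have $\|\partial\tilde f(\bw;z)\|\le3G$ for all ordinary records, and
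\[
\ebb\Big[\big\|\partial\tilde f(\bw;z)-V_a\,\partial\phi(V_a^\top\bw;\xi)\big\|^2\ \Big|\ \xi\Big]\le(10\delta G)^2.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a bound for all records.} Write $\partial\Phi_v=\mathbf g_v+\mathbf r_v$, where
\[
\mathbf g_v=\partial\Psi_v+\sum_b\pi_{v,b}\,\bar\psi'(w_{v,b})\,\be_{v,b},\qquad\mathbf r_v=\sum_b\bar\psi(w_{v,b})\,\partial\pi_{v,b}.
\]
The vector $\mathbf g_v$ is supported on the block of $v$ and has norm at most $1+\sqrt2$. By \eqref{vote-grad}, $\|\mathbf r_v\|\le192\eta/\theta^3$.

The transposed Jacobian of $\hat\bx$ is $W+W'$, where
\[
W\be_i=\sum_h\sqrt{\mu(h)}\,\mathbf g_{(i,h)},\qquad W'\be_i=\sum_h\sqrt{\mu(h)}\,\mathbf r_{(i,h)}.
\]
The blocks are disjoint, so $\|W\|\le1+\sqrt2$. By the Cauchy--Schwarz inequality and (iii), $\|W'\|\le(\sum_v\|\mathbf r_v\|^2)^{1/2}\le\delta/2$. Hence $\hat\bx$ is $3$-Lipschitz on $\Omega$. Since $\hat\bx(0)=0$, we get $\|\hat\bx(\bw)\|\le3$, and so $\|\partial\tilde f\|\le3G$.

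\emph{Step 2: false labels are rejected.} Fix $a$, $\bw$ and $\xi$, and put $\bx=V_a^\top\bw$. Call the record \emph{good} if there is no pair $(v,b)$ with $b\in P_v\setminus\{a_v\}$ and $|w_{v,b}|>\eta$. At most $\eta^{-2}$ coordinates exceed $\eta$ in absolute value. By (iv), the record is good with probability at least $1-\delta^2$.

On a good record, false candidates contribute neither to $\Psi_v$ nor to its gradient. They cast no votes, since $\eta\le\theta/2$. So every vote at $v$ goes to $a_v$. With $t=w_{v,a_v}$, we obtain
\[
\Phi_v=\psi(t)+\pi_{v,a_v}\bar\psi(t),\qquad\mathbf g_v=\gamma_v\,\be_{v,a_v},\qquad\gamma_v=\psi'(t)+\pi_{v,a_v}\bar\psi'(t)\in[0,1].
\]
In particular $|\Phi_v-t|\le3\eta$, so $\|\hat\bx-\bx\|\le3\eta\sqrt{|\ncal|}$. Moreover, $\gamma_v=1$ whenever the total vote at $v$ is at least $1$.

\emph{Step 3: the required directions are decoded.} Let $k$ be the largest level of an index $i$ with $|x_i|>\tau$, and let $k=0$ if there is no such index. The projection of $\bx$ onto $E_k$ lies in $\bbb$ and within $\tau\sqrt m$ of $\bx$. By \eqref{chain} and (i), the vector $\bp=\partial\phi(\bx;\xi)$ satisfies
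\begin{equation}\label{tail}
\sum_{i:\ell(i)>k+s(\xi)}p_i^2\le\delta^2G^2.
\end{equation}
If $k=0$, put $\Gamma=\{h:h(u)=0\}$. If $k\ge1$, choose $i_0$ of level $k$ with $|x_{i_0}|>\tau$, and put
\[
D=\big\{h:|w_{(i_0,h),a_{(i_0,h)}}|\ge\theta\big\},\qquad\Gamma=\Gamma_u(D).
\]
In this case $\tau<|x_{i_0}|\le\sqrt{\mu(D)}+\theta\sqrt{|\hcal|}=\sqrt{\mu(D)}+\tau/2$, so $\mu(D)\ge\tau^2/4$. The set $D$ does not depend on $u$. In both cases, Lemma~\ref{lem:spread} gives $\ebb_u[1-\mu(\Gamma)]\le\delta^2$.

Consider a node $(i,h)$ with $\ell(i)\le k+s(\xi)$ and $h\in\Gamma$. It receives a vote of $1$, either from the root or from the true label of a node in $\{i_0\}\times D$. Hence $\gamma_{(i,h)}=1$ on a good record. Together with \eqref{tail}, this yields
\[
\|(W-V_a)\bp\|^2=\sum_ip_i^2\sum_h\mu(h)(1-\gamma_{(i,h)})^2\le G^2(1-\mu(\Gamma))+\delta^2G^2.
\]

\emph{Step 4: conclusion.} On a good record, (iii) and the previous steps give
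\begin{align*}
\|\partial\tilde f-V_a\bp\|&\le3\|\partial\phi(\hat\bx;\xi)-\bp\|+\|W'\bp\|+\|(W-V_a)\bp\|\\
&\le5\delta G+G\sqrt{1-\mu(\Gamma)}.
\end{align*}
On any record, the left-hand side is at most $4G$. By Minkowski's inequality, its $L^2$ norm is at most $5\delta G+\delta G+4\delta G$.
\end{proof}

\subsection{Removing the bias\label{app:finish}}
\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Put $q=\min\{1/2,\beta^2/(2n)\}$. Choose $\delta$ with $10\delta G/q\le\min\{\beta,G\}$. Then choose $J$ so that the supremum in Lemma~\ref{lem:secret} is at most $\beta^2/2$.

Under $\rho_a$, an example is an ordinary record with probability $1-q$, and its loss is $\tilde f$. With probability $q$ it is an \emph{exceptional record} $z=(\xi,a)$, where $\xi\sim\nu$. Its loss is then
\[
f(\bw;z)=\phi(V_a^\top\bw;\xi)+\frac{1-q}{q}\Big(\phi(V_a^\top\bw;\xi)-\ebb\big[\tilde f(\bw;z')\mid\xi(z')=\xi\big]\Big),
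\]
where $z'$ is an ordinary record generated from $a$. Let $\zcal$ be the finite set of records of either kind that occur for some $a$. The loss is a function of $\bw$ and the record, and Part (a) holds by construction.

By Lemma~\ref{lem:accurate} and Jensen's inequality, the correction term has gradient of norm at most $10\delta G/q\le\min\{\beta,G\}$ on $\Omega$. This gives Part (b) for exceptional records, and Lemma~\ref{lem:accurate} gives it for ordinary ones.

For Part (c), couple $S$ with a sample of ordinary records so that the two agree with probability at least $1-nq$. The squared distance never exceeds $1$. Its expectation is therefore at most $\beta^2/2+nq\le\beta^2$.
\end{proof}

\section{Proof of the Exact Characterization\label{app:exact}}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the lower bound, apply Theorem~\ref{thm:lift} with $\phi=F_0$, $E_k=K_k$, $s\equiv1$ and $\beta\le\sigma$. All the resulting problems belong to $\pcal(F_0,\sigma)$. Projection onto $K_n$ maps $\bbb$ into itself, so every learner satisfies
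\[
\ebb\big[F_0(V_a^\top A(S))\big]\ge\min_{K_n\cap\bbb}F_0-G\beta.
\]
The maximum over $a$ is at least the average. Letting $\beta\to0$ proves the lower bound for each $\sigma>0$.

For the upper bound, choose for each $k<n$ finitely many points $\bx_{k,j}\in K_k\cap\bbb$ whose gradients extend a basis of $K_k$ to a basis of $K_{k+1}$. Let $\Pi_\Omega$ denote projection onto $\Omega$. The learner builds linear maps $\widehat V_k:K_k\to\rbb^d$, starting with $\widehat V_0=0$. It extends $\widehat V_k$ to $\widehat V_{k+1}$ by setting
\[
\widehat V_{k+1}\,\partial F_0(\bx_{k,j})=\partial f(\bw_{k,j};z_{k+1}),\qquad\bw_{k,j}=\Pi_\Omega(\widehat V_k\bx_{k,j}).
\]
Let $\epsilon_k$ be the operator norm of $\widehat V_k-V$ on $K_k$. Then $\|V^\top\bw_{k,j}-\bx_{k,j}\|\le R\epsilon_k$. If $\omega$ is a modulus of continuity of $\partial F_0$ on $\bbb$, it follows that
\[
\epsilon_{k+1}\le C\Big(\epsilon_k+\omega(R\epsilon_k)+\sum_j\|\partial f(\bw_{k,j};z_{k+1})-\partial F(\bw_{k,j})\|\Big),
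\]
where $C$ depends only on $F_0$ and the chosen points. Each term of the sum has expectation at most $\sigma$, because $\bw_{k,j}$ is independent of $z_{k+1}$. By induction, $\epsilon_n\to0$ in probability as $\sigma\to0$, uniformly over the class.

The learner returns $\Pi_\Omega(\widehat V_n\bx^\circ)$, where $\bx^\circ$ minimizes $F_0$ on $K_n\cap\bbb$. Since $F_0$ is bounded and uniformly continuous on $\bbb$, its expected risk tends uniformly to $F_0(\bx^\circ)$.
\end{proof}

\section{Proofs on Relaxed Convexity\label{app:convex}}
From here on, $E_k$ is the span of the first $\min\{k,m\}$ standard basis vectors. We use a smoothed Nemirovski function, as in \citep{guzman2015}.

\begin{lemma}\label{lem:nem}
For $g,\gamma>0$ and $m\ge1$, there is a convex, $g$-Lipschitz function $F_0$ on $\rbb^m$ with a $(3g/\gamma)$-Lipschitz gradient such that $\partial F_0(E_k)\subseteq E_{k+1}$ for all $k$, and
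\[
\min_{E_{m-1}\cap\bbb}F_0-\min_\bbb F_0\ge gR/\sqrt m-g\gamma m.
\]
\end{lemma}
\begin{proof}
Let $h(\bx)=g\max_i(x_i-\gamma i)$, and let $F_0$ be the Moreau envelope
\[
F_0(\bx)=\min_{\bu}\Big\{h(\bu)+\frac{3g}{2\gamma}\|\bu-\bx\|^2\Big\}.
\]
It has the stated regularity and satisfies $h-g\gamma/6\le F_0\le h$. The minimizer $\bu$ is within $\gamma/3$ of $\bx$, and $\partial F_0(\bx)$ is a subgradient of $h$ at $\bu$. For $\bx\in E_k$ and $i\ge k+2$, we have $u_i-\gamma i<u_{k+1}-\gamma(k+1)$. Hence $\partial F_0(\bx)\in E_{k+1}$.

On $E_{m-1}$ we have $F_0\ge-g\gamma m-g\gamma/6$. At the point with all coordinates equal to $-R/\sqrt m$, we have $F_0\le-gR/\sqrt m-g\gamma$. Subtracting gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The upper bound is Lemma~\ref{lem:upper}(a). For the lower bound at finite $n$, apply Theorem~\ref{thm:exact} to the function of Lemma~\ref{lem:nem} with $g=G$ and $m=n+1$. Here $K_n\subseteq E_n$, and we let $\gamma\to0$.

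For the limit, fix $p$ with $G^2/(G^2+\sigma^2)<p<1$, and take $m=\lceil pn+n^{2/3}\rceil$. Let $\xi\sim\mathrm{Bernoulli}(p)$, $\phi(\bx;\xi)=(\xi/p)F_0(\bx)$ and $s(\xi)=\xi$. This is a chain whose gradient variance is at most $G^2(1-p)/p<\sigma^2$. By \eqref{total-var}, the lifted problems belong to $\pcal$ for small $\beta$.

Chebyshev's inequality gives $\Pr\{N\ge m\}\le n^{-1/3}$. The excess risk is always nonnegative, and $E_N\subseteq E_{m-1}$ when $N<m$. For small $\gamma$, Theorem~\ref{thm:lift}(c) therefore gives
\[
\ecal_n(\pcal)\ge(1-n^{-1/3})\big(GR/\sqrt m-G\gamma m\big)-G\beta.
\]
Let $\beta,\gamma\to0$ and then $n\to\infty$. We obtain $\liminf_n\sqrt n\,\ecal_n(\pcal)\ge GR/\sqrt p$. Finally let $p$ decrease to $G^2/(G^2+\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
In Lemma~\ref{lem:nem}, take $m=n+1$, $\gamma=R/(2m^{3/2})$ and $g=L\gamma^\alpha/3$. At two points a distance $t$ apart, the gradients differ by at most $3g\min\{1,t/\gamma\}\le Lt^\alpha$. Theorem~\ref{thm:exact} yields
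\[
\ecal_n(\pcal)\ge\frac{gR}{2\sqrt m}\ge\frac{LR^{1+\alpha}}{12\,(n+1)^{(1+3\alpha)/2}}.
\]
The second term is classical. Take $d=1$ and $f(w;z)=\sigma zw$, where $z\in\{-1,1\}$ has mean $\pm b$ and $b=1/(4\sqrt n)$. By Pinsker's inequality, the two laws of $S$ are within $1/2$ in total variation. The two excess risks are nonnegative and sum to $2\sigma bR$ at every $w$. So one of the expected excess risks is at least $\sigma bR/2$.

For the upper bound, put $t=\|\bw'-\bw\|$. For any $t_0>0$,
\[
F(\bw')-F(\bw)-\langle\partial F(\bw),\bw'-\bw\rangle\le Lt^{1+\alpha}\le Lt_0^{\alpha-1}t^2+Lt_0^\alpha t.
\]
Apply Lemma~\ref{lem:upper}(b) with $t_0=Rn^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Let $T=\lfloor n/2\rfloor$ and $\lambda_k=4^k\sigma/(R\sqrt n)$. Take disjoint batches $S_1,\ldots,S_T$ of sizes $n_k=\lceil n/2^{k+1}\rceil$, which sum to at most $n$. Let $F_{S_k}$ be the empirical risk on $S_k$. Starting from $\bw_0=0$, define
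\[
\bw_k=\arg\min_{\bw\in\Omega}\Big\{F_{S_k}(\bw)+\frac{\lambda_k}2\|\bw-\bw_{k-1}\|^2\Big\},
\]
and return $\bw_T$. Let $\bu_k$ be the corresponding minimizer with $F$ in place of $F_{S_k}$. Convexity of $F_{S_k}$ and the two optimality conditions give
\[
\lambda_k\|\bw_k-\bu_k\|\le\|\partial F_{S_k}(\bu_k)-\partial F(\bu_k)\|.
\]
Since $\bu_k$ is independent of $S_k$, we get $\ebb\|\bw_k-\bu_k\|^2\le\sigma^2/(n_k\lambda_k^2)$.

By the definition of these minimizers, $F(\bu_1)\le\min_\Omega F+\lambda_1R^2/2$ and $F(\bu_{k+1})\le F(\bu_k)+\lambda_{k+1}\|\bu_k-\bw_k\|^2/2$. Therefore
\[
\ebb[F(\bw_T)]-\min_\Omega F\le\frac{\lambda_1R^2}2+\sum_{k<T}\frac{2\sigma^2}{n_k\lambda_k}+\frac{G\sigma}{\sqrt{n_T}\,\lambda_T}\le\frac{6\sigma R}{\sqrt n}+2^{-T}GR.\qedhere
\]
\end{proof}

\section{Proof on Relaxed Strong Convexity\label{app:strong}}
\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, $b=R\sqrt{1-q^2}/q$ and $m>n$. Following \citep{nesterov2004}, define
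\[
\phi(\bx)=\frac{L-\lambda}8\Big((x_1-b)^2+\sum_{i<m}(x_i-x_{i+1})^2+(1-q)x_m^2\Big).
\]
This is a chain with $s\equiv1$, and its Hessian has eigenvalues in $[0,L-\lambda]$. The identity $(1-q)^2/q=4/(\kappa-1)$ shows that $\phi(\bx)+\lambda\|\bx\|^2/2$ is minimized at $x_i^*=bq^i$. We have
\[
\|\bx^*\|\le R,\qquad\dist^2(\bx^*,E_n)=R^2q^{2n}\big(1-q^{2(m-n)}\big).
\]
Apply Theorem~\ref{thm:lift} with $\beta\le\sigma$, and add $\lambda\|\bw\|^2/2$ to every loss. The resulting problems belong to $\pcal$ and have minimizers $V_a\bx^*$. The excess risk of $\bw$ is at least $\lambda\|V_a^\top\bw-\bx^*\|^2/2$. By Part (c) and Minkowski's inequality,
\[
\ecal_n(\pcal)\ge\frac\lambda2\big(\dist(\bx^*,E_n)-\beta\big)_+^2.
\]
Letting $\beta\to0$ and $m\to\infty$ proves the first claim. Since $q^{2n}\ge\exp(-4n/(\sqrt\kappa-1))$, accuracy $\epsilon$ requires $n\ge\frac14(\sqrt\kappa-1)\log(\lambda R^2/(2\epsilon))$.

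Next take $d=1$, $f(w;z)=\lambda(w-z)^2/2$, and Gaussian $z$ with variance $\sigma^2/\lambda^2$ and mean $\pm t$, where $t=\min\{R,\sigma/(2\lambda\sqrt n)\}$. The two laws of $S$ are within $1/2$ in total variation, and the two excess risks sum to at least $\lambda t^2$. Hence $\ecal_n(\pcal)\ge\lambda t^2/4$. For $\epsilon<\lambda R^2/4$, this forces $n\ge\sigma^2/(16\lambda\epsilon)$.

The upper bound is Lemma~\ref{lem:upper}(c) with $\Delta=LR^2/2$. In the stated range of $\epsilon$, we have $\log(\Delta/\epsilon)\le2\log(\lambda R^2/\epsilon)$.
\end{proof}

\section{Proof on Learning without Convexity\label{app:nonconvex}}
We use the hard function of \citet{carmon2020}. Below, $\partial_j$ denotes the $j$-th partial derivative.

\begin{lemma}[\citep{carmon2020,arjevani2023}]\label{lem:carmon}
For every $m\ge1$, there is an infinitely differentiable $F_0:\rbb^m\to\rbb$ with the following properties.
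\begin{enumerate}[(a)]
\item $F_0(0)-\inf F_0\le12m$, the gradient is $152$-Lipschitz, and $|\partial_jF_0|\le23$ for all $j$.
\item If $|x_i|\le1/2$ for all $i>k$, then $\partial F_0(\bx)\in E_{k+1}$.
\item If $|x_m|<1$, then some $j$ satisfies $|x_j|<1$ and $|\partial_jF_0(\bx)|>1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nonconvex}]
The upper bound is Lemma~\ref{lem:upper}(d). For the lower bound, we adapt the noise and the soft projection used in \citep{arjevani2023}.

\emph{A stochastic chain.} Let $\bx_{\le k}$ be the projection of $\bx$ onto $E_k$, and let $\bx_{>k}=\bx-\bx_{\le k}$. Fix a smooth $\chi:\rbb\to[0,1]$ with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge1/4$. Define
\[
h(\bx)=\sum_{k=0}^{m-1}\partial_{k+1}F_0(\bx_{\le k})\;x_{k+1}\;\chi(\|\bx_{>k}\|^2).
\]
By Lemma~\ref{lem:carmon}(b), the gradient of the $k$-th term vanishes unless $\|\bx_{>k}\|<1/2$ and either $k=0$ or $|x_k|\ge1/2$. At most one $k$ meets these conditions. Lemma~\ref{lem:carmon}(a) then gives $\|\partial h\|\le C_0$ for an absolute constant $C_0$.

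Let $\bx\in E_k$ and $j>k$. The terms of $h$ with index below $k$ depend on $x_j$ only through $x_j^2$. The remaining terms contain a coordinate factor that vanishes at $\bx$. So only the term with index $j-1$ contributes to $\partial_jh(\bx)$, and $\partial_jh(\bx)=\partial_jF_0(\bx)$. It follows that
\[
\phi(\bx;\xi)=F_0(\bx)+(\xi/p-1)h(\bx),\qquad\xi\sim\mathrm{Bernoulli}(p),
\]
is a chain with $s(\xi)=\xi$. Its mean is $F_0$, and its gradient variance is at most $C_0^2(1/p-1)$.

\emph{Extension to $\rbb^d$.} Apply Theorem~\ref{thm:lift} with $R=96\sqrt m$ and $\beta\le1/2$ to obtain a loss $f$. Fix a smooth, concave, nondecreasing $\vartheta:[0,\infty)\to[0,1]$ that equals the identity on $[0,1/2]$ and is constant on $[1,\infty)$. Put $\Theta(\bw)=R\vartheta(\|\bw\|/R)\bw/\|\bw\|$ and $\Theta(0)=0$. This map takes values in the ball of radius $R$ and is the identity for $\|\bw\|\le R/2$. Its Jacobian has norm at most $1$ and is $O(1/R)$-Lipschitz. Consider
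\[
\hat f(\bw;z)=f(\Theta(\bw);z)+\|\bw\|^2/4,\qquad\widehat F(\bw)=F_0(V_a^\top\Theta(\bw))+\|\bw\|^2/4.
\]
Since $\|\partial F_0\|\le23\sqrt m$, the gradient of $\widehat F$ is $C_1$-Lipschitz for an absolute constant $C_1$. Also $\widehat F(0)-\inf\widehat F\le12m$. By \eqref{total-var}, the gradient variance is at most $C_0^2(1/p-1)+\beta^2$ on all of $\rbb^d$.

Put $\bx=V_a^\top\Theta(\bw)$. We claim that $|x_m|<1$ implies $\|\partial\widehat F(\bw)\|\ge1/2$. If $\|\bw\|\ge R/2$, then $\|\partial\widehat F(\bw)\|\ge R/4-23\sqrt m\ge1$. Otherwise, the index $j$ from Lemma~\ref{lem:carmon}(c) gives
\[
|\langle V_a\be_j,\partial\widehat F(\bw)\rangle|=|\partial_jF_0(\bx)+x_j/2|\ge1/2.
\]
Suppose $n\le m/(4p)$. Markov's inequality gives $\Pr\{N\ge m\}\le1/4$. Applying Theorem~\ref{thm:lift}(c) to the learner $\Theta\circ A$, we find that $|x_m|<1$ at $\bw=A(S)$ with probability at least $3/4-\beta^2\ge1/2$. Hence $\ebb\|\partial\widehat F(A(S))\|\ge1/4$.

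\emph{Scaling.} Let $g=5\epsilon$ and $t=C_1g/L$, and use the loss $gt\,\hat f(\bw/t;z)$. Choose
\[
m=\Big\lfloor\frac{L\Delta}{12C_1g^2}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{2C_0^2g^2},\qquad\beta^2=\min\Big\{\frac14,\frac{\sigma^2}{2g^2}\Big\}.
\]
For small $c$ we have $m\ge1$. The scaled problems have smoothness at most $L$, initial gap at most $\Delta$, and gradient variance at most $\sigma^2$. Every learner has expected gradient norm at least $5\epsilon/4$ on one of them whenever $n\le m/(4p)$. Since $m/p\asymp L\Delta/\epsilon^2+L\Delta\sigma^2/\epsilon^4$, the theorem follows.
\end{proof}

\end{document}
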